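# FULLY DATA-DRIVEN DECONVOLUTION WITH REPLICATE OBSERVATIONS: A SHARPER ORACLE INEQUALITY AND OPTIMAL RATES FOR SUPER SMOOTH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density from $n$ single observations and $M$ pairs of replicates, all contaminated by a symmetric noise of unknown law. The oracle inequality of Comte, Samson and Stirnemann for this model uses a penalty that depends on the unknown densities, and it loses logarithmic factors. We construct an estimator that depends on the data only. It satisfies a smaller bound, with a numerical constant, for all sample sizes and without smoothness assumptions. The logarithmic losses disappear for ordinary smooth noise, and we show that the only one left in general cannot be removed. For super smooth noise the risk can improve by a power of $M$, because the two replicates are averaged with a weight chosen separately at each frequency. When the target and the noise are both super smooth, a lower bound shows that the estimator is minimax up to powers of $\log M$, for all $n$ and $M$.

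**Keywords.** Adaptive estimation; Deconvolution; Minimax rates; Oracle inequality; Replicate observations; Unknown noise

## 1. Introduction

Many clinical quantities are measured with an error whose law is itself unknown. The onset of a spontaneous pregnancy is an example: it is inferred from ultrasound measurements, and twin pregnancies provide two noisy versions of the same date. Comte et al. [2014] describe such data by two samples,

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$

$$Y_{n+j,1}=X_{n+j}+\varepsilon_{n+j,1},\qquad Y_{n+j,2}=X_{n+j}+\varepsilon_{n+j,2},\qquad j=1,\dots,M.\tag{2}$$

All the variables $X$ and $\varepsilon$ are independent. The $X$'s have the density $f$ to be estimated, and the $\varepsilon$'s have an unknown symmetric density $f_\varepsilon$.

For a known noise, optimal rates go back to Fan [1991], and adaptive cut-offs are studied by Comte et al. [2006] and Duval and Kappus [2019]. When a sample of pure noise is available, rates are given by Neumann [1997], and adaptive procedures by Comte and Lacour [2011] and Johannes and Schwarz [2013]. Replicates with symmetric errors are treated by Delaigle et al. [2008]. Symmetry is dispensed with, under other assumptions, by Li and Vuong [1998], Comte and Kappus [2015] and Capitao-Miniconi et al. [2024].

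Our starting point is Theorem 1 of Comte et al. [2014]. In the notation of Section 2, it bounds the risk of a penalized cut-off estimator by a multiple of

$$\|f-f_m\|^2+\log (M)\log(n+M)\frac{\Delta(m)}{n+M}+\frac{\log (M)\Delta_2^{(f)}(m)}{\sqrt M}\wedge\frac{\log^{3/2}(M)\Delta^{(f)}_4(m)}{M}+\frac1n+\frac1M,\tag{3}$$

for every admissible cut-off $m$. That theorem assumes smoothness of $f$ and $f_\varepsilon$, and its penalty involves both of these unknown functions. The authors obtain a computable variant for $M\ge n^{2+\epsilon}$. The closest later result known to us is that of Kappus and Mabon [2014]. They select the cut-off from the data without this restriction on $M$, still with logarithmic factors in the variance terms. Both papers divide the empirical characteristic function of individual measurements by an estimate of that of the noise.

We go beyond these results in three ways.

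1. We give a fully data-driven estimator whose oracle inequality needs no smoothness assumption and no relation between $n$ and $M$. It implies (3) without the logarithms in the noise estimation term, and with at most one logarithm in the variance term. This last factor is absent for ordinary smooth noise when the observations have a bounded density. No estimator can avoid it in general.
2. The bias and noise estimation terms of (3) are replaced by smaller quantities, and the gain can be polynomial. In the Gaussian example of Comte et al. [2014], the rate goes from $M^{-1/2}$ to $M^{-2/3}$, up to logarithms.
3. For super smooth $f$ and $f_\varepsilon$, we prove a lower bound that matches the risk of our estimator up to powers of $\log M$. To our knowledge, the minimax rates of model (1)–(2) were not known in this case.

The second point relies on the weighted means $\theta Y_{n+j,1}+(1-\theta)Y_{n+j,2}$. The plain mean, combined with differences to estimate the noise, appears in Delaigle and Meister [2008, Section 4]. The joint characteristic function of replicates is also exploited by Li and Vuong [1998] and Meister and Neumann [2010]. What is new here is that $\theta$ is selected from the data, frequency by frequency. For some noises the best weight is neither $1/2$ nor $1$.

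Section 2 constructs the estimator. Section 3 contains the oracle inequality and the rates it implies, and Section 4 the lower bounds. Section 5 concludes, and the proofs are in Section 6.

## 2. Model and estimator

We write $p^*(u)=\int e^{iux}p(x)dx$ for the Fourier transform, $\|\cdot\|$ for the $\mathbb L^2$ norm and $f_Y$ for the density of $X+\varepsilon$. We set $g=f_\varepsilon^*$ and $h=g^2$. Throughout, $n\ge0$, $M\ge2$, $f\in\mathbb L^2(\mathbb R)$, and the following holds.

**Assumption (A1).** The noise is symmetric and $g$ has no zero.

Thus $0<g\le1$. For real $m\ge0$, define $f_m$ by $f_m^*=f^*\mathbf 1_{[-\pi m,\pi m]}$, and put

$$\Delta(m)=\int_{-\pi m}^{\pi m}\frac{du}{g^2(u)},\qquad \Delta_k^{(f)}(m)=\int_{-\pi m}^{\pi m}\frac{|f^*(u)|^2}{g^k(u)}du,\qquad G(m)=\max_{|u|\le\pi m}\frac1{g^2(u)}.$$

We split the data into two independent parts. The first consists of the first $M_0=\lceil M/2\rceil$ pairs. The second, denoted $U_1,\dots,U_N$, consists of the single observations and the first coordinates of the remaining pairs. Hence $N\ge(n+M)/3$. As in Comte et al. [2014], we estimate $h$ and $1/g$ by

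$$\hat h(u)=\frac1{M_0}\sum_{j=1}^{M_0}\cos\big(u(Y_{n+j,1}-Y_{n+j,2})\big),\qquad w(u)=\frac{\mathbf 1_{\hat h(u)\ge M^{-1/2}}}{\sqrt{\hat h(u)}}.$$

### 2.1. A confidence disc at each frequency

Let $\Theta=\{j/(2M):j=M,\dots,2M\}$. For $\theta\in\Theta\setminus\{1\}$, set $N_\theta=M_0$ and

$$\hat\psi_\theta(u)=\frac1{M_0}\sum_{j=1}^{M_0}e^{iu(\theta Y_{n+j,1}+(1-\theta)Y_{n+j,2})}.$$

For $\theta=1$, set $N_1=N$ and $\hat\psi_1(u)=N^{-1}\sum_{j=1}^Ne^{iuU_j}$. Define

$$d_\theta(u)=\sqrt{h(\theta u)\,h((1-\theta)u)},\qquad \mu_\theta(u)=h(\theta u)\wedge h((1-\theta)u),$$

so that $\mathbb E\hat\psi_\theta=f^*d_\theta$. Let $\hat d_\theta,\hat\mu_\theta$ be the same expressions with $\hat h$ in place of $h$. Put

$$L(u)=\log\big(M(1+|u|)\big),\qquad\delta(u)=4\sqrt{L(u)/M_0},\qquad\delta_\theta(u)=4\sqrt{L(u)/N_\theta}.$$

We call $\theta$ *usable* at $u$ if $\hat\mu_\theta(u)\ge2\delta(u)$. To a usable weight we attach the closed disc of $\mathbb C$ with centre and radius

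$$z_\theta=\frac{\hat\psi_\theta}{\hat d_\theta},\qquad R_\theta=\frac{2\delta_\theta}{\hat d_\theta}+\frac{2\delta|z_\theta|}{\hat\mu_\theta},\tag{4}$$

all functions being evaluated at $u$. Let $D(u)$ be the disc of smallest radius, with ties resolved in favour of the smallest $\theta$. If no weight is usable, let $D(u)=\mathbb C$. We denote by $\Pi_u$ the nearest-point projection onto $D(u)$. It is $1$-Lipschitz.

### 2.2. Selection of the cut-off and of the truncation level

A cut-off estimator chooses, at each frequency, between $0$ and $w(u)\hat\psi_1(u)$. We choose between their projections

$$F_0(u)=\Pi_u(0),\qquad F(u)=\Pi_u\big(w(u)\hat\psi_1(u)\big).$$

Let $\mathcal M$ be the set of pairs $(j,k)$ with $j\in\{1,\dots,\lceil3\log_2(n+M)\rceil\}$ and $k\in\{1,\dots,j\}\cup\{\infty\}$. Define $B_k=\{u:0<w^2(u)\le2^k\}$ and

$$A_{j,k}=B_k\cap\{|u|\le x_{j,k}\},\qquad x_{j,k}=\sup\Big\{x\ge0:\int_{B_k\cap[-x,x]}w^2\le2^j\Big\}.$$

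Let $\hat\sigma^2_{j,k}$ be the largest eigenvalue of the $N\times N$ matrix with entries $N^{-1}\int_{A_{j,k}}w^2(u)e^{iu(U_p-U_q)}du$. We take

$$\operatorname{pen}(j,k)=\frac{30}N\Big\{2^j\Big(1+\frac{12j^2}N\Big)+2j\hat\sigma_{j,k}^2\Big\},$$

$$(\hat j,\hat k)\in\underset{(j,k)\in\mathcal M}{\operatorname{argmin}}\Big\{-\int_{A_{j,k}}|F-F_0|^2+\operatorname{pen}(j,k)\Big\}.\tag{5}$$

With $\hat A=A_{\hat j,\hat k}$, the estimator $\hat f$ is defined by

$$\hat f^*=F\,\mathbf 1_{\hat A}+F_0\,\mathbf 1_{\hat A^c}.\tag{6}$$

No weight is usable when $\delta(u)>1/2$, so $F_0$ is bounded with compact support. Moreover $|F-F_0|\le w$. Hence (6) is square integrable. It is also Hermitian, so $\hat f$ is real. No unknown quantity enters the construction.

## 3. Upper bound of the $\mathbb L^2$ risk

### 3.1. General oracle inequality

In this subsection and in the proofs of its results, $C$ denotes numerical constants. Let $n_1=n+M$ and $n_\theta=M$ for $\theta<1$. The squared error allowed by the best weight at frequency $u$ is

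$$r(u)=\min_{\theta\in\Theta}\Big\{\frac1{n_\theta\, d_\theta^2(u)}+\frac{|f^*(u)|^2}{M\mu_\theta^2(u)}\Big\}.$$

We set

$$\rho(u)=|f^*(u)|^2\wedge\big(L(u)r(u)\big),\qquad \rho_0(u)=\rho(u)\wedge\frac{|f^*(u)|^2}{Mg^4(u)}.$$

Two pointwise facts are needed. The first is a version of the lemma of Neumann [1997], which Comte et al. [2014] extended to replicates.

**Lemma 1.** *Let $\omega=1\wedge(Mh^2)^{-1}$. At every frequency,*

$$\mathbb E(gw)^4\le C,\qquad\mathbb E(gw-1)^2\le C\omega,\qquad\mathbb P\big(\hat h<M^{-1/2}\vee (h/2)\big)\le C\omega.$$

**Lemma 2.** *For every $u$ there is an event $\Omega(u)$, with $\mathbb P(\Omega(u)^c)\le CM^{-3}(1+|u|)^{-4}$, on which*

$$f^*(u)\in D(u)\qquad\text{and}\qquad\big(|f^*(u)|\wedge\operatorname{diam}D(u)\big)^2\le C\rho(u).$$

*In addition, $|\Pi_u(z)|\le|z|+2\sqrt M$ always holds.*

The cost of adaptation is measured by

$$\Lambda(m)=\Big(\Delta(m)\wedge\big[(1+\|f_Y\|_\infty)G(m)\big]\Big)\log\big(e+\Delta(m)\big),$$

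where $\|f_Y\|_\infty=\infty$ is allowed. Our main result is the following.

**Theorem 1.** *There is a numerical constant $C$ such that, under (A1), for every density $f\in\mathbb L^2(\mathbb R)$ and all $n\ge0$, $M\ge2$,*

$$\mathbb E\|\hat f-f\|^2\le C\inf_m\Big\{\int_{|u|>\pi m}\rho+\int_{|u|\le\pi m}\rho_0+\frac{\Delta(m)+\Lambda(m)}{n+M}\Big\}+\frac C{n+M}+\frac C{M^2}.\tag{7}$$

*The infimum runs over all real $m\ge0$ such that $\Delta(m)\le(n+M)^2$.*

The restriction on $m$ is immaterial when $\|f\|^2\le n+M$, since $m=0$ then does as well, up to a constant, as any excluded value.

To compare (7) with (3), use $\rho\le|f^*|^2$ and $1\wedge x^2\le x\wedge x^2$ for $x\geq0$. This gives the weaker bound

$$\mathbb E\|\hat f-f\|^2\le C\inf_m\Big\{\|f-f_m\|^2+\frac{\Delta(m)+\Lambda(m)}{n+M}+\frac{\Delta_2^{(f)}(m)}{\sqrt M}\wedge\frac{\Delta_4^{(f)}(m)}M\Big\}+\frac C{n+M}+\frac C{M^2}.\tag{8}$$

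Since $\Lambda(m)\le C\Delta(m)\log(n+M)$, inequality (8) already improves on (3).

### 3.2. Resulting rates

Consider the envelopes

$$\Gamma(u)=(1+u^2)^{-\alpha/2}e^{-\beta|u|^\gamma},\qquad\varphi(u)=(1+u^2)^{-a/2}e^{-b|u|^c},$$

where $\alpha,\gamma,a,c\ge0$ and $\beta,b>0$. We require $\alpha>0$ if $\gamma=0$, and $a>1/2$ if $c=0$.

**Assumption (A2).** $k_0\Gamma\le g\le k_1\Gamma$, where $k_0,k_1>0$.

**Assumption (A3).** $\int|f^*|^2/\varphi^2\le l$, where $l>0$.

For an estimator $\tilde f$, let $\mathcal R(\tilde f)$ be the supremum of $\mathbb E\|\tilde f-f\|^2$ over all $(f,f_\varepsilon)$ satisfying (A1)–(A3). From now on, constants may depend on the parameters of (A2) and (A3), but never on $n$ or $M$.

**Proposition 1.**

*(i) Under (A2) with $0\le\gamma\le1/2$, we have $\Lambda(m)\le C(1+\|f_Y\|_\infty)\Delta(m)$ for all $m$. Thus (8) has no logarithmic loss if $f_Y$ is bounded.*

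*(ii) If $c=\gamma=0$, then*

$$\mathcal R(\hat f)\le C\Big((n+M)^{-\frac{2a}{2a+2\alpha+1}}+M^{-(1\wedge\frac a{2\alpha})}\Big).$$

*(iii) If $c=0<\gamma$, then $\mathcal R(\hat f)\le C(\log M)^{-2a/\gamma}$.*

For $M\ge n$ and $a\ge\alpha-1/2$, part (ii) gives the known-noise rate $M^{-2a/(2a+2\alpha+1)}$. Comte et al. [2014] reach it with a cut-off depending on $a$ and $\alpha$. Here it is reached adaptively and without loss.

The advantage of (7) over (8) appears when $c,\gamma>0$. For $t\ge0$ and $\theta\in[1/2,1]$, put

$$V_\theta(t)=\frac1{M\,\Gamma^2(\theta t)\,\Gamma^2((1-\theta)t)},\qquad W_\theta(t)=\frac{\varphi^2(t)}{M\,\Gamma^4(\theta t)}.$$

Define $\Psi_{n,M}=\sup_{t\ge0}s(t)$, where

$$s(t)=\min\Big\{\varphi^2(t),\ \ \frac1{(n+M)\Gamma^2(t)}+W_1(t),\ \ \min_{1/2\le\theta\le1}\big(V_\theta(t)+W_\theta(t)\big)\Big\}.\tag{9}$$

The three entries correspond to estimating $f^*(t)$ by zero, from individual measurements, and from weighted means.

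**Proposition 2.** *Let $c,\gamma>0$. Then $\mathcal R(\hat f)\le C(\log M)^{1+1/\gamma}\,\Psi_{n,M}$.*

*If $c=\gamma$, then $\Psi_{n,M}$ equals, up to constants and powers of $\log M$,*

$$\Big((n+M)^{-\frac b{b+\beta}}+M^{-(1\wedge\frac b{2\beta})}\Big)\wedge M^{-\frac b{b+K}},\qquad K=\begin{cases}2^{1-\gamma}\beta&\text{if }\gamma\ge1,\\ \beta&\text{if }\gamma<1,\ b\ge\beta,\\ 2\beta\theta_*^\gamma-b&\text{if }\gamma<1,\ b<\beta.\end{cases}\tag{10}$$

*Here $\theta_*\in(1/2,1)$ is the solution of $\theta^\gamma-(1-\theta)^\gamma=b/\beta$.*

## 4. Lower bounds

### 4.1. Optimality for super smooth densities

**Theorem 2.** *Let $c,\gamma>0$. Suppose that $k_0$ is small enough and $k_1$ large enough, depending only on $(\alpha,\beta,\gamma)$. There are constants $C,\kappa$ such that, for all $n\ge0$ and $M\ge2$,*

$$\inf_{\tilde f}\mathcal R(\tilde f)\ge C^{-1}(\log M)^{-\kappa}\,\Psi_{n,M},$$

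*where the infimum is over all estimators based on (1)–(2).*

The single estimator $\hat f$ is therefore minimax, up to powers of $\log M$, on all these classes.

**Remark 1.** The gain is not merely a better analysis of the earlier estimator. Let $c=\gamma$ in the setting of Theorem 2. Whatever its cut-off, random or not, the estimator of Comte et al. [2014] has maximal risk at least $M^{-b/(2\beta)+o(1)}$; see Section 6.5. It is thus slower than $\hat f$ by a power of $M$ whenever $b+K<2\beta$. The following examples hold for every $n$, with factors $M^{o(1)}$ omitted.

| Parameters | Lower bound for the earlier estimator | Rate of $\hat f$, and minimax rate | Best weight |
|---|---|---|---|
| $\gamma=2$, $b=\beta$ | $M^{-1/2}$ | $M^{-2/3}$ | $1/2$ |
| $\gamma=1$, $b<\beta$ | $M^{-b/(2\beta)}$ | $M^{-b/(b+\beta)}$ | $1/2$ |
| $\gamma=1/2$, $b<\beta$ | $M^{-b/(2\beta)}$ | $M^{-b/(b+\sqrt{2\beta^2-b^2})}$ | $\theta_*$ |

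When $\gamma<1$ and $b<\beta$, we have $K>\beta$. A known noise would allow the rate $M^{-b/(b+\beta)}$, so ignorance of the noise then costs a power of $M$ even for $n=0$.

### 4.2. The term $\Lambda$ cannot be removed

Let $\mathcal B(f)$ be the infimum in (7) with $\Lambda$ deleted, plus $1/M$. Theorem 1 gives a risk of at most $C\mathcal B(f)\log(n+M)$. In the worst case this order is exact.

**Proposition 3.** *Let $g(u)=e^{-|u|}$ and $n=\lceil M^{9/8}\rceil$. For each large $M$ there are two densities such that any estimator $\tilde f$, even one that uses $g$, satisfies*

$$\mathbb E\|\tilde f-f\|^2\ge C^{-1}\mathcal B(f)\log(n+M)$$

*at one of them.*

This is the counterpart, in our model, of the price of adaptation in severely ill-posed problems found by Tsybakov [2000]; see also Cavalier et al. [2004].

## 5. Concluding remarks

Replicates carry information on the target density as well as on the noise. Projecting a penalized estimator on confidence discs recovers this information. The logarithm in the radii of the discs does not enter the classical bound (8), because projection on a convex set containing the true value cannot increase the error.

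Some questions are not settled here. The bounds of Proposition 2 and Theorem 2 differ by a power of $\log M$. For ordinary smooth noise, we do not claim that the second term of Proposition 1(ii) is optimal. Finally, the constants in (4) and (5) were chosen for the proofs. They are conservative, and we have not calibrated them numerically.

## 6. Appendix: Proofs

### 6.1. Proof of Lemma 1

Let $Z=|\hat h-h|$. As $\hat h$ is a mean of $M_0\ge M/2$ independent bounded variables, $\mathbb EZ^p\le CM^{-p/2}$ for $p=1,\dots,4$. If $w>0$, then $(gw)^2=h/\hat h\le1+\sqrt MZ$. Hence $(gw)^2$ and $(gw-1)^2$ are always at most $1+\sqrt MZ$. This proves the first claim, and also the other two when $Mh^2<4$.

Suppose that $Mh^2\ge4$. On $\{Z\le h/2\}$ we have $\hat h\ge h/2\ge M^{-1/2}$, so the third claim follows from Chebyshev's inequality. On the same event,

$$(gw-1)^2=\frac{Z^2}{\hat h\,(\sqrt h+\sqrt{\hat h})^2}\le\frac{2Z^2}{h^2}.$$

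On its complement, $(gw-1)^2\le4(1+\sqrt MZ)Z^2/h^2$. Taking expectations gives the second claim. □

### 6.2. Proof of Lemma 2

Let $\Omega(u)$ be the event that, for all $\theta\in\Theta$,

$$|\hat\psi_\theta(u)-f^*(u)d_\theta(u)|\le\delta_\theta(u),\qquad|\hat h(v)-h(v)|\le\delta(u)\quad\text{for }v\in\{\theta u,(1-\theta)u\}.$$

Hoeffding's inequality, applied to real and imaginary parts, gives $\mathbb P(\Omega(u)^c)\le8(M+1)e^{-4L(u)}$. This is the required order.

We work on $\Omega(u)$ and omit $u$. Let $\theta$ be usable, and set $\eta=\delta/\hat\mu_\theta\le1/2$. Both ratios $h(v)/\hat h(v)$ lie in $[1-\eta,1+\eta]$, and so does their geometric mean $d_\theta/\hat d_\theta$. Consequently

$$|z_\theta-f^*|\le\delta_\theta/\hat d_\theta+\eta|f^*|.\tag{11}$$

Inserting $|f^*|\le|z_\theta|+|z_\theta-f^*|$ yields $|z_\theta-f^*|\le R_\theta$. Thus $f^*\in D$. Inequality (11) also gives $|z_\theta|\le\delta_\theta/\hat d_\theta+\frac32|f^*|$, whence

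$$R_\theta\le3\delta_\theta/\hat d_\theta+3\eta|f^*|.$$

Now let $\theta$ attain the minimum defining $r$. If $\mu_\theta\ge3\delta$, then $\theta$ is usable, $\hat\mu_\theta\ge2\mu_\theta/3$ and $\hat d_\theta\ge2d_\theta/3$. As $N_\theta\ge n_\theta/3$, we get $(\operatorname{diam}D)^2\le4R_\theta^2\le CLr$. If $\mu_\theta<3\delta$, then $|f^*|^2\le9\delta^2|f^*|^2/\mu_\theta^2\le CLr$. In both cases $(|f^*|\wedge\operatorname{diam}D)^2\le C\rho$.

Finally, on or off $\Omega(u)$, the centre of a usable disc has modulus at most $1/(2\delta)\le\sqrt M$. Projection does not increase the distance to the centre, which gives the last claim. □

### 6.3. Proof of Theorem 1

Let $\mathbb E'$ denote expectation given the first part of the data. Put

$$\xi=w\,(\hat\psi_1-f^*g),\qquad\mathcal E=\sum_{(j,k)\in\mathcal M}\big(5\|\xi\mathbf 1_{A_{j,k}}\|^2-2\operatorname{pen}(j,k)\big)_+.$$

**Lemma 3.** *We have $\mathbb E'\mathcal E\le C/N$ and, for all $(j,k)\in\mathcal M$,*

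$$\mathbb E'\operatorname{pen}(j,k)\le\frac CN\Big\{2^j+j\big(2^j\wedge2^k\|f_Y\|_\infty\big)\Big\}.$$

*Proof.* We use the following inequality of Bousquet [2002]. Let $Z$ be the supremum, over a countable class, of sums of $N$ i.i.d. centred variables that are bounded by $B$ and have variance at most $\sigma^2$. Then, with probability at least $1-e^{-x}$,

$$Z\le\mathbb EZ+\sqrt{2x(N\sigma^2+2B\,\mathbb EZ)}+Bx/3\le2\mathbb EZ+\sqrt{2N\sigma^2x}+4Bx/3.$$

We argue conditionally on the first part of the data, with $A=A_{j,k}$. The functions $\zeta_p(u)=w(u)e^{iuU_p}\mathbf 1_A(u)$ are i.i.d. in $\mathbb L^2$ and satisfy $\|\zeta_p\|^2\le2^j$. Their centred mean is $\xi\mathbf 1_A$. Expanding the norms gives

$$\mathbb E'\|\xi\mathbf 1_A\|^2\le2^j/N,\qquad\mathbb E'\|\xi\mathbf 1_A\|^4\le C4^j/N^2.\tag{12}$$

Let $\Sigma=\mathbb E'(\zeta_1\otimes\zeta_1)$ and $\hat\Sigma=N^{-1}\sum_p\zeta_p\otimes\zeta_p$. Let $\sigma^2$ be the largest eigenvalue of $\Sigma$. That of $\hat\Sigma$ is $\hat\sigma^2=\hat\sigma_{j,k}^2$, since the matrix of Section 2.2 is the Gram matrix of the $\zeta_p/\sqrt N$.

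Apply Bousquet's inequality to $\operatorname{Re}\langle\zeta_p-\mathbb E'\zeta_p,v\rangle$, with $v$ in a countable dense subset of the unit ball and $B=2\cdot2^{j/2}$. With probability at least $1-e^{-x}$,

$$N\|\xi\mathbf 1_A\|^2\le12\cdot2^j+6\sigma^2x+22\cdot2^jx^2/N.\tag{13}$$

Next let $v$ be a leading unit eigenvector of $\Sigma$. The variables $|\langle\zeta_p,v\rangle|^2$ are nonnegative, with mean $\sigma^2$ and second moment at most $2^j\sigma^2$. Their average is at most $\hat\sigma^2$. The Chernoff bound based on $e^{-y}\le1-y+y^2/2$, $y\geq0$, shows that with probability at least $1-e^{-x}$,

$$\hat\sigma^2\ge\sigma^2-\sqrt{2^{j+1}\sigma^2x/N}\ge\sigma^2/2-2^jx/N.\tag{14}$$

Take $x=2j$. When (13) and (14) hold,

$$N\|\xi\mathbf 1_A\|^2\le12\cdot2^j+24j\hat\sigma^2+136\cdot2^jj^2/N\le\tfrac25N\operatorname{pen}(j,k).$$

By (12) and the Cauchy–Schwarz inequality, the term $(j,k)$ of $\mathcal E$ has conditional mean at most $C2^je^{-j}/N$. The first claim follows because $\sum_j(j+1)(2/e)^j<\infty$.

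For the second claim, the Hilbert–Schmidt norm gives

$$\mathbb E'\hat\sigma^2\le\sigma^2+\mathbb E'\|\hat\Sigma-\Sigma\|_{HS}\le\sigma^2+2^j/\sqrt N.$$

Clearly $\sigma^2\le2^j$. For $\|v\|=1$, Plancherel's formula also gives

$$\mathbb E'|\langle\zeta_1,v\rangle|^2\le2\pi\|f_Y\|_\infty\int_Aw^2|v|^2\le2\pi\,2^k\|f_Y\|_\infty.$$

It remains to note that $j^2\le CN$ on $\mathcal M$. □

*Step 1: effect of the projections.* Let $F_1(u)=\Pi_u(f^*(u)g(u)w(u))$. Since $\Pi_u$ is $1$-Lipschitz,

$$|F-F_1|\le|\xi|.\tag{15}$$

This holds for every outcome, so the dependence between $\Pi_u$ and $\xi$ plays no role below.

On $\Omega(u)$ we have $f^*(u)\in D(u)$. Therefore

$$|F_0-f^*|\le|f^*|\wedge\operatorname{diam}D,\qquad|F_1-f^*|\le\big(|f^*|\,|gw-1|\big)\wedge\operatorname{diam}D.$$

Off $\Omega(u)$, both errors are at most $C\sqrt M$, by Lemma 2 and $w\le M^{1/4}$. Lemma 2 then yields

$$|F_0-f^*|^2\le C\rho+CM\mathbf 1_{\Omega(u)^c},\tag{16}$$

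$$|F_1-f^*|^2\le\big[|f^*|^2(gw-1)^2\big]\wedge\big[C(1+(gw-1)^2)\rho\big]+CM\mathbf 1_{\Omega(u)^c}.$$

Taking expectations and using Lemma 1, we obtain

$$\mathbb E\|F_1-f^*\|^2\le C\int\rho_0+C/M^2.\tag{17}$$

*Step 2: comparison with a given set.* Fix $(j,k)\in\mathcal M$. Write $A=A_{j,k}$, $y=F-F_0$ and $y_1=F_1-F_0$. By (6) and (15),

$$\|\hat f^*-F_1\|^2\le\|\xi\mathbf 1_{\hat A}\|^2+\|y_1\mathbf 1_{A^c\cap\hat A^c}\|^2+\|y_1\mathbf 1_{A\setminus\hat A}\|^2.$$

Definition (5) gives

$$\|y\mathbf 1_{A\setminus\hat A}\|^2\le\|y\mathbf 1_{\hat A\setminus A}\|^2+\operatorname{pen}(j,k)-\operatorname{pen}(\hat j,\hat k).$$

Using $|y-y_1|\le|\xi|$ on both sides, we deduce

$$\|y_1\mathbf 1_{A\setminus\hat A}\|^2\le4\|y_1\mathbf 1_{\hat A\setminus A}\|^2+4\|\xi\mathbf 1_{\hat A}\|^2+2\|\xi\mathbf 1_A\|^2+2\operatorname{pen}(j,k)-2\operatorname{pen}(\hat j,\hat k).$$

Hence $\|\hat f^*-F_1\|^2\le4\|y_1\mathbf 1_{A^c}\|^2+3\operatorname{pen}(j,k)+2\mathcal E$. It follows that, simultaneously for all $(j,k)\in\mathcal M$,

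$$\|\hat f^*-f^*\|^2\le C\Big(\|F_1-f^*\|^2+\|(F_0-f^*)\mathbf 1_{A_{j,k}^c}\|^2+\operatorname{pen}(j,k)+\mathcal E\Big).\tag{18}$$

*Step 3: choice of the set.* Fix $m$ as in the theorem, and drop it from $\Delta$, $G$ and $\Lambda$. Let $\hat\Delta=\int_{-\pi m}^{\pi m}w^2$. Then $\hat\Delta\le2\pi m\sqrt M\le\Delta\sqrt M\le(n+M)^3$.

Let $j$ be the least positive integer with $2^j\ge\hat\Delta$. Let $k$ be the least integer with $2^k\ge2G$ if that integer is at most $j$, and let $k=\infty$ otherwise. The pair $(j,k)$ belongs to $\mathcal M$ and depends only on the first part of the data. Moreover $x_{j,k}\ge\pi m$.

If $|u|\le\pi m$ and $u\notin A_{j,k}$, then $w(u)=0$ or $w^2(u)>2G\ge2/h(u)$. By Lemma 1, this has probability at most $C\omega(u)$. Since $\rho\,\omega\le\rho_0$, inequality (16) gives

$$\mathbb E\|(F_0-f^*)\mathbf 1_{A_{j,k}^c}\|^2\le C\int_{|u|>\pi m}\rho+C\int_{|u|\le\pi m}\rho_0+C/M^2.\tag{19}$$

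To bound the penalty, put $\bar G=(1+\|f_Y\|_\infty)G$. If $k<\infty$ then $2^k\le4G$, and if $k=\infty$ then $2^j<2G$. In both cases,

$$2^j\wedge2^k\|f_Y\|_\infty\le2^j\wedge4\bar G.$$

Let $Z=(1+\hat\Delta)/(1+\Delta)$. Lemma 1 and Minkowski's inequality give $\mathbb EZ^2\le C$. We have $2^j\le2Z(1+\Delta)$, and thus $j\le C(1+Z)\log(e+\Delta)$. Lemma 3 now yields

$$N\,\mathbb E\operatorname{pen}(j,k)\le C\Big\{1+\Delta+\big((1+\Delta)\wedge\bar G\big)\log(e+\Delta)\Big\}\le C(1+\Delta+\Lambda).\tag{20}$$

Insert (17), (19), (20) and $\mathbb E\mathcal E\le C/N$ in (18). Since $\rho_0\le\rho$ and $N\ge(n+M)/3$, Plancherel's formula gives (7). □

### 6.4. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (i) For $m\le1$, the factor $\log(e+\Delta(m))$ is bounded. For $m\ge1$, the function $\Gamma$ varies by a bounded factor on $[\pi m-m^{1-\gamma},\pi m]$, so $m^{1-\gamma}G(m)\le C\Delta(m)$. Also $\log(e+\Delta(m))\le C(m^\gamma+\log m)\le Cm^{1-\gamma}$. The claim follows.

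(ii) Here $\|f_Y\|_\infty\le\|f\|_\infty\le C$ because $a>1/2$. For $p=1\wedge a/(2\alpha)$,

$$\int\rho_0\le\int|f^*|^2(Mg^4)^{-p}\le CM^{-p}.$$

Take $m=(n+M)^{1/(2a+2\alpha+1)}$ in (7). Then use (i), $\int_{|u|>\pi m}\rho\le Cm^{-2a}$ and $\Delta(m)\le Cm^{2\alpha+1}$. This $m$ is allowed when $n+M$ exceeds a constant. Otherwise take $m=0$.

(iii) For large $M$, take $\pi m=(\log M/(8\beta))^{1/\gamma}$ in (8). The bias has the stated order, and the other terms are at most $M^{-1/2}$ times a power of $\log M$. For bounded $M$, take $m=0$. □

*Proof of Proposition 2.* Fix a constant $t_0\ge1$ and set $T=t_0+2(\log M/(4\beta))^{1/\gamma}$. For $t\ge T$ we have $M\Gamma^4(t/2)\le1$. Then $W_\theta(t)\ge\varphi^2(t)$ for all $\theta$, so $s(t)=\varphi^2(t)$. Also $s\le C/M$ on $[0,t_0]$, and $s(t_0)\ge\varphi^2(t_0)/M$. Therefore

$$\varphi^2(T)\le\Psi_{n,M},\qquad \frac1{CM}\le\Psi_{n,M}=\sup_{0\le t\le T}s(t)\le C\sup_{t_0\le t\le T}s(t).\tag{21}$$

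For $t\le T$, rounding $\theta$ to $\Theta$ changes $\Gamma(\theta t)$ and $\Gamma((1-\theta)t)$ by bounded factors, because $T^\gamma M^{-(\gamma\wedge1)}$ and $T/M$ are bounded. By (A2), it follows that

$$\rho(u)\le C\log (M)\Big(1+\frac{|f^*(u)|^2}{\varphi^2(u)}\Big)s(|u|),\qquad|u|\le T.$$

Thus $\int\rho\le C\log(M)(2T+l)\Psi_{n,M}+l\varphi^2(T)$. Theorem 1 with $m=0$, together with (21), gives the first claim.

Let $c=\gamma$. By (21), the polynomial factors in $\Gamma$ and $\varphi$ affect $\Psi_{n,M}$ only through powers of $\log M$. We may therefore take $a=\alpha=0$. With $y=e^{2t^\gamma}\geq 1$, the function $s$ is within a factor $2$ of

$$\min\Big\{y^{-b},\ \frac{y^\beta}{n+M}+\frac{y^{2\beta-b}}M,\ \frac{y^K}M\Big\},$$

where

$$K=\min_{1/2\le\theta\le1}\max\big\{\beta(\theta^\gamma+(1-\theta)^\gamma),\ 2\beta\theta^\gamma-b\big\}.$$

Replacing $2\beta-b$ by its positive part adds at most $1/M$, which is harmless by (21). The last two entries are then nondecreasing in $y$, while the first decreases. The supremum over $y$ is thus the smaller of the two suprema obtained by pairing $y^{-b}$ with each of the other entries. Balancing terms gives the rate in (10).

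It remains to compute $K$. If $\gamma\ge1$, both terms of the maximum are minimal at $\theta=1/2$, where the first is the larger. If $\gamma<1$, the first term decreases and the second increases. They cross at $\theta_*$ when $b<\beta$. When $b\ge\beta$, the first dominates on the whole interval and is minimal at $\theta=1$. □

### 6.5. Proof of Theorem 2 and of Remark 1

We compare two hypotheses. Bounding $\chi^2$ distances by Plancherel's formula follows Fan [1991]. Perturbing $f$ and $f_\varepsilon$ while keeping $f_Y$ fixed follows Neumann [1997]. The new element is the frequency at which the perturbation of the noise begins: it must make the pairs uninformative for all weights at once.

By (21), it suffices to bound the minimax risk below by $C^{-1}t^{-C}s(t)$ for $t\in[t_0,T]$, where $t_0$ is a large constant. Fix such a $t$, and put $s=s(t)$ and $\tau=t^{-(\gamma\vee c)}$. We write $x\preceq y$ for $x\le Ct^Cy$. The choice of $\tau$ ensures that

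$$\varphi(t)\le C\varphi(t+\tau),\qquad\Gamma((x-3\tau)_+)\le C\,\Gamma(x)\quad\text{for }0\le x\le t.\tag{22}$$

*Step 1: the target densities.* Let $q$ be the self-convolution of a nonzero, even, nonnegative $C^\infty$ function supported in $[-1/2,1/2]$, normalized by $q(0)=1$. It is the characteristic function of a density $Q$. As $q\ge0$ is supported in $[-1,1]$, Fourier inversion shows that $Q$ is bounded away from zero on $[-1,1]$.

For $0\le\lambda\le1/2$, define the density

$$p_\lambda(x)=\tau Q(\tau x)(1+\lambda\cos tx),\qquad p_\lambda^*(u)=q\Big(\frac u\tau\Big)+\frac\lambda2\Big\{q\Big(\frac{u-t}\tau\Big)+q\Big(\frac{u+t}\tau\Big)\Big\}.\tag{23}$$

We call the two terms of $p_\lambda^*$ its central and lateral parts. If $\lambda\le\varphi(t)$, then (22) gives $\int|p_\lambda^*|^2/\varphi^2\le C\tau$, so (A3) holds for $t_0$ large. Also,

$$\|p_\lambda-p_{\lambda'}\|^2=\frac{\|q\|^2}{4\pi}\,\tau(\lambda-\lambda')^2.\tag{24}$$

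*Step 2: the noise densities.* The function $(1-|u|)_+^2$ is the characteristic function of the density

$$P(x)=\frac{2(x-\sin x)}{\pi x^3}\ge\frac1{C(1+x^2)}.$$

Let $S_0$ be even and smooth, with values in $[0,1]$, equal to $0$ for $|u|\le1/4$ and to $1$ for $|u|\ge1/2$. Then $\Gamma S_0$ is a Schwartz function. For a small constant $\kappa_0>0$,

$$g_0(u)=(1-|u|)_+^2+\kappa_0\Gamma(u)S_0(u)$$

is therefore the characteristic function of a symmetric density bounded below by $P/2$. The ratio $g_0/\Gamma$ lies between two positive constants depending only on $(\alpha,\beta,\gamma)$. The function $g_0$ is Lipschitz, and almost everywhere

$$g_0+|g_0'|\le C\bar\Gamma,\qquad\text{where }\bar\Gamma(u)=(1+|u|)^\gamma\Gamma(u).$$

Given $\theta\in[1/2,1]$, let $S$ be even and smooth, with values in $[0,1]$, such that

$$S(u)=0\ \text{ for }|u|\le\theta t-2\tau,\qquad S(u)=1\ \text{ for }|u|\ge\theta t-\tau,\qquad|S'|+|S''|\le C\tau^{-2}.$$

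For $0\le\eta\le1$, set $g_1=g_0(1+\eta S)=g_0+\eta\kappa_0\Gamma S$.

The $\mathbb L^1$ norms of $\Gamma S$ and $(\Gamma S)''$ tend to $0$ as $t\to\infty$, uniformly in $\theta$. For $t_0$ large, the inverse Fourier transform of $g_1-g_0$ is thus at most $P/4$ in modulus. As $g_1(0)=1$, the function $g_1$ is the characteristic function of a symmetric density bounded below by $P/4$. Since $g_0\le g_1\le2g_0$, both noises satisfy (A1) and (A2) under the conditions on $k_0,k_1$.

*Step 3: bounds for $\chi^2$ distances.* Under each of these hypotheses, the density of a pair is at least $C^{-1}\tau(1+y_1^2)^{-1}(1+y_2^2)^{-1}$. This is seen by integrating over $|X|\le1$ only. Let $\Phi(u,v)$ be the difference between the characteristic functions of a pair under two hypotheses. By Plancherel's formula, the $\chi^2$ distance between the two laws satisfies

$$\chi^2_{\rm pair}\le\frac C\tau\iint\Big(|\Phi|^2+|\partial_u\Phi|^2+|\partial_v\Phi|^2+|\partial_u\partial_v\Phi|^2\Big)du\,dv.\tag{25}$$

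In the same way, for a single observation,

$$\chi^2_{\rm single}\le\frac C\tau\int\Big(|\Phi(u,0)|^2+|\partial_u\Phi(u,0)|^2\Big)du.\tag{26}$$

By symmetry, we may restrict (25) to $|v|\le|u|$. Within this region, consider

$$E_1(\theta)=\{|v|\ge\theta t-3\tau\},\qquad E_2(\theta)=\{|u|\le\theta t,\ |u|+|v|\ge t-\tau\},\qquad E_3=\{|u|\ge t\}.$$

Let $I(E)=M\iint_E\bar\Gamma^2(u)\bar\Gamma^2(v)\,du\,dv$. With $V$ and $W$ evaluated at $t$, we claim that

$$I(E_1(\theta))\preceq\frac{\varphi^2(t)}{W_\theta},\qquad I(E_2(\theta))\preceq\max_{1/2\le\theta'\le\theta}\frac1{V_{\theta'}},\qquad I(E_3)\preceq\frac1{V_1}.\tag{27}$$

For $x\ge1$, the substitution $z=u^\gamma-x^\gamma$ gives $\int_x^\infty\bar\Gamma^2\le Cx^C\Gamma^2(x)$. Together with (22), this proves the first and third bounds.

For $(u,v)\in E_2(\theta)$, put $\theta'=(|u|/t)\vee(1/2)\in[1/2,\theta]$. Then $|u|\ge\theta't-\tau$ and $|v|\ge(1-\theta')t-\tau$. By (22), $\Gamma(u)\Gamma(v)\le C\,\Gamma(\theta't)\Gamma((1-\theta')t)$. Since $E_2(\theta)\subset[-t,t]^2$, the second bound follows.

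*Step 4: choice of the hypotheses.* Let $\nu\in(0,1/4]$, to be fixed in Step 5. Note that $W_\theta$ is continuous and increasing in $\theta$.

**Case 1: $W_1<s/2$.** By (9), $V_\theta\ge s/2$ for all $\theta$, and $(n+M)\Gamma^2(t)\le2/s$. We compare $(p_0,g_0)$ with $(p_\lambda,g_0)$, where $\lambda^2=\nu s\le\varphi^2(t)/4$. Here

$$\Phi(u,v)=(p_\lambda^*-p_0^*)(u+v)\,g_0(u)g_0(v).$$

In the region $|v|\le|u|$, this function vanishes outside $E_2(1)\cup E_3$. The function and its derivatives appearing in (25) have modulus $\preceq\lambda\bar\Gamma(u)\bar\Gamma(v)$. By (22) and (25)–(27),

$$M\chi^2_{\rm pair}\preceq\lambda^2/s=\nu,\qquad n\chi^2_{\rm single}\preceq n\lambda^2\Gamma^2(t)\le2\nu.$$

**Case 2: $W_1\ge s/2$.** Let $\theta$ be the smallest point of $[1/2,1]$ with $W_\theta\ge s/2$. Then

$$V_{\theta'}\ge s/2\qquad\text{for all }\theta'\in[1/2,\theta].\tag{28}$$

If $\theta>1/2$, this follows from (9) for $\theta'<\theta$, and by continuity at $\theta$. If $\theta=1/2$, it follows from $V_{1/2}\ge W_{1/2}$.

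Take $\lambda=\varphi(t)/4$ and $\eta^2=\nu s/\varphi^2(t)\le1/4$, and build $S$ and $g_1$ from these values of $\theta$ and $\eta$. We compare $(p_{\lambda(1+\eta)},g_0)$ with $(p_\lambda,g_1)$. Since $p^*_{\lambda(1+\eta)}=p_\lambda^*(1+\eta S)$, a single observation has the same law under both hypotheses. For a pair,

$$\Phi(u,v)=\eta\,p_\lambda^*(u+v)\,g_0(u)g_0(v)\,H(u,v),$$

$$H(u,v)=S(u)+S(v)+\eta S(u)S(v)-S(u+v).$$

Suppose that $|v|\le|u|$ and $(u,v)\notin E_1(\theta)$. Then $S(v)=0$ and $H=S(u)-S(u+v)$.

- On the support of the central part, $|u+v|\le\tau$. Hence $|u|<\theta t-2\tau$, and $H=0$.
- On the support of the lateral part, $|u+v|\ge t-\tau$ and $S(u+v)=1$. Hence $H\ne0$ forces $|u|\le\theta t$, so that $(u,v)\in E_2(\theta)$.

Thus the central part contributes only on $E_1(\theta)$. The lateral part, which carries a factor $\lambda$, contributes only on $E_1(\theta)\cup E_2(\theta)$. By (25), (27) and (28),

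$$M\chi^2_{\rm pair}\preceq\eta^2\big\{I(E_1(\theta))+\lambda^2I(E_2(\theta))\big\}\preceq\eta^2\varphi^2(t)/s=\nu.$$

*Step 5: conclusion.* In both cases, $n\chi^2_{\rm single}+M\chi^2_{\rm pair}\le Ct^C\nu$. Choose $\nu=(1/4)\wedge(Ct^C)^{-1}$. The $\chi^2$ distance between the laws of the whole data set is then at most $e-1$.

By the two-point bound (Tsybakov [2009, Theorem 2.2]), every estimator has, under one of the two hypotheses, a risk at least a numerical constant times the squared distance between the two targets. By (24), this squared distance is at least $C^{-1}\tau\nu s$. As $t\le T\le C(\log M)^{1/\gamma}$, the theorem follows. □

*Proof of Remark 1.* The Fourier transform of the earlier estimator vanishes wherever the empirical estimate of $h$, computed on the $M$ pairs, is below $M^{-1/2}$. That estimate is unbiased with variance at most $1/M$. If $h(u)\le M^{-1/2}/2$, Cantelli's inequality shows that it is below $M^{-1/2}$ with probability at least $1/5$. The risk is therefore at least

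$$\frac1{10\pi}\int_{\{h\le M^{-1/2}/2\}}|f^*|^2.$$

For large $M$, choose $t$ with $k_1^2\Gamma^2(t-1)=M^{-1/2}/2$, and take $f=p_{\varphi(t)/2}$. The lateral part of $f^*$ is supported in the domain of integration. The bound is thus at least $C^{-1}\tau\varphi^2(t)=M^{-b/(2\beta)+o(1)}$. □

### 6.6. Proof of Proposition 3

We use a constrained risk argument in the manner of Brown and Low [1996]. Consider $p_0$ and $p_\lambda$ from (23), with

$$\tau=1,\qquad e^{2t}=M^{3/8},\qquad\lambda^2=\nu M^{-3/4}\log M,$$

where $\nu$ is a small constant. Taking $\pi m=1$ and $\pi m=t+1$ respectively gives

$$\mathcal B(p_0)\le\frac CM,\qquad\mathcal B(p_\lambda)\le C\Big(\frac{1+\lambda^2e^{4t}}M+\frac{e^{2t}}n\Big)\le CM^{-3/4}.$$

The Cauchy density is $1/(\pi(1+x^2))$, so (25) and (26) apply. They give $\chi^2_{\rm single}\le C\lambda^2e^{-2t}$ and

$$\chi^2_{\rm pair}\le C\lambda^2\iint_{|u|+|v|\ge t-1}e^{-2|u|-2|v|}du\,dv\le C\lambda^2te^{-2t}.$$

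Let $\mathbb P_0$ and $\mathbb P_\lambda$ be the laws of the data. For $\nu$ small enough,

$$\mathbb E_0(d\mathbb P_\lambda/d\mathbb P_0)^2\le e^{C\nu\log M}\le M^{1/8}.$$

If $\mathbb E_0\|\tilde f-p_0\|^2\ge(\log M)/M$, the claim holds at $p_0$. Otherwise, let $E$ be the event $\|\tilde f-p_0\|\ge\|p_\lambda-p_0\|/2$. Markov's inequality and (24) give $\mathbb P_0(E)\le CM^{-1/4}$. By the Cauchy–Schwarz inequality, $\mathbb P_\lambda(E)\le CM^{-1/16}\le1/2$ for large $M$. Hence

$$\mathbb E_\lambda\|\tilde f-p_\lambda\|^2\ge\tfrac18\|p_\lambda-p_0\|^2\ge C^{-1}M^{-3/4}\log M,$$

and the claim holds at $p_\lambda$. □
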